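# Maintaining Strong $r$-Robustness in Thick Planar Formations of Point Robots: Optimal Time and Topology Switches among Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong $r$-robustness of a communication graph lets followers adopt their leaders' value despite misbehaving agents. Existing controllers maintain it without a fixed topology, but they do not guarantee that the robots reach their goals. We study this question for $n$ point robots in the plane with unit speed and unit range. A formation is called thick if, at some scale, it has everywhere a large constant times as many robots as a bare chain. Take two connected, strongly $r$-robust formations that are thick and clear of obstacles at a constant scale, and let $d$ be the longest distance any robot must travel between them. We show that, among arbitrary obstacles, they are joined by a strongly $r$-robust motion that takes time $O(d+\log n)$ and switches topology $O(\log n)$ times. No spare range or robustness is needed. For every fixed $r\ge2$, there are such formations on which every controller needs time $\Omega(d+\log n)$. There are also such formations with $d<2$ on which a limit of $s$ switches forces some robot to stray a distance $\Omega(n^{1/(2s)})$, and this exponent is correct up to a constant factor. Without thickness, a single obstacle can force time $\Omega(n/r)$.

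## I. Introduction

In resilient leader-follower consensus, followers must learn a reference value while some agents send false information. The W-MSR algorithm [2] achieves this against $F$-local adversaries if the communication graph stays strongly $(2F+1)$-robust [3], [4]. For mobile robots, this condition restricts how the team may move.

Several controllers enforce robustness during motion [5]–[7]. Lee and Panagou [1] encode strong $r$-robustness in a Control Barrier Function (CBF) that is not tied to a topology. In their simulations, this team leaves cluttered environments much sooner than teams with fixed topologies, which often fail. Their guarantee, however, concerns safety alone. It does not say whether the goals are reached, how much time robustness costs, or how often the topology has to change.

Related questions have been studied for ordinary connectivity. Spanos and Murray [8] consider which configurations can be reached. On an obstacle-free grid, collision-free reconfiguration in time $O(d)$ is possible under suitable conditions [9]. It remains possible with connectivity if the shapes are scaled up by a large constant [10], [11], whereas thin labeled shapes can require time $\Omega(\sqrt n)$ [11]. We borrow from [10], [11] the ideas of a thickness assumption and a temporary scaffold, and from [11] that of swapping nearby robots in a lower bound. We ignore collisions, so our results do not contain theirs.

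Robustness brings a new difficulty. For $r\ge2$, a thick formation can consist almost entirely of links that are both indispensable and fully stretched. There are then no spare robots from which to build a scaffold.

*Contributions:* All results concern planar point robots.

1. Theorem 1 joins any two connected, strongly $r$-robust formations that are thick and have clearance from the obstacles. The passages between them may be arbitrarily narrow. At a constant thickness scale, the delay is an additive $O(\log n)$, and the $O(\log n)$ bound on switches does not depend on the route.
2. Theorem 2 shows that this delay is unavoidable for every $r\ge2$. With Corollary 1, it determines the tradeoff between switches and space on lattice formations, up to constants in the exponent. The examples have $r+1$ leaders for $r\in\{2,3\}$ and $\Theta(n)$ leaders for $r\ge4$.
3. Proposition 2 shows that the thickness assumption cannot be dropped.

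To our knowledge, these are the first matching bounds on the cost of maintaining strong $r$-robustness during navigation.

*Organization:* Sections II and III give the notation and the problem. Section IV frees robots from a robust formation, and Section V uses them to navigate. Section VI proves the lower bounds, and Section VII concludes.

## II. Notation

The robots form a set $\mathcal V$ of size $n$, divided into leaders and $f\ge1$ followers. We write $\|\cdot\|$ for the Euclidean norm and $(x)_+=\max\{x,0\}$.

The free space $\Omega\subseteq\mathbb R^2$ is a closed set in which any two points are joined by a shortest path of finite length. That length is denoted by $\operatorname{dist}$.

The symbol $C_0$ denotes a sufficiently large absolute constant. In Sections IV and V, the constants hidden in $O(\cdot)$ are absolute and independent of $C_0$.

## III. Preliminaries and Problem Statement

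### A. System Dynamics

A *formation* is a vector $\mathbf p\in\Omega^n$, and robots may share a position. Each robot obeys $\dot p_i=u_i$ with $\|u_i\|\le1$. As in [1], the graph $\mathcal G(\mathbf p)$ has a *link* between $i$ and $j$ when $\|p_i-p_j\|<1$, and all robots execute the commanded motion. The *excursion* of a motion is $\max_{i,t}\|p_i(t)-p_i(0)\|$.

### B. Strong $r$-Robustness and Topologies

**Definition 1 (safe).** A formation is *safe* if its graph is strongly $r$-robust with respect to the leaders. That is, every nonempty set of followers contains a robot with at least $r$ neighbors outside the set. A motion is safe if it is safe at all times.

In bootstrap percolation, the leaders start *active*, and a follower becomes active once it has $r$ active neighbors. A formation is safe exactly when every robot becomes active [3].

**Definition 2 (topology).** A *topology* is an acyclic digraph on $\mathcal V$ in which leaders have no parents and every follower has exactly $r$ parents. A formation *realizes* it if all its arcs are links. The formation has *margin* $\varepsilon>0$ if it realizes a topology whose arcs have length at most $1-\varepsilon$.

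Thus a formation is safe exactly when it realizes a topology, and every safe formation has some margin. A *phase* is a closed time interval throughout which one topology is realized. A motion has $s$ *switches* if it consists of $s+1$ phases. Every strongly $r$-robust graph contains a topology, so this covers controllers that switch among prescribed robust graphs.

### C. Problem Statement

Given formations $\mathbf p$ and $\mathbf q$, we seek a safe motion from $\mathbf p$ to $\mathbf q$ with small duration, small excursion and few switches. Let
$$d=\max_i\operatorname{dist}(p_i,q_i),$$
which is the optimal duration when safety is ignored. Fix a real $h\ge1$ and an integer $b\ge2$.

**Assumption 1.** Both formations are safe with margin $\varepsilon$ and have connected graphs. We set $N=\min\{n,1/\varepsilon\}$.

**Assumption 2 (thickness).** In both formations, every closed disk of radius $h$ centered at a robot contains at least $C_0\,b\,r\,h$ robots.

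**Assumption 3 (clearance).** In both formations, $\Omega$ contains the disk of radius $C_0bh$ around every robot.

The basic case is $b=2$. A single robust chain already has about $2rh$ robots in such a disk, so Assumption 2 then asks for a constant factor more. If disks of radius $t$ contain on the order of $rt^2$ robots, the assumption holds with $h$ proportional to $b$.

### D. Stations and Webs

A safe set of robots *lights* a point if $r$ of them are at distance less than $1$ from it. Any further robot at that point becomes active.

A *station* is a set of $r$ robots at one point. Two stations are *adjacent* if their $\operatorname{dist}$ is at most $1/2$. A *web* is a set of stations that is connected under adjacency. If one station of a web is active, the whole web is. A path of length $\ell$ can be covered by a *chain* of at most $2\ell+2$ stations, including one at each end.

**Lemma 1.** Let a safe, stationary set of robots light a point $z$. Consider a tree of points of $\Omega$ with root $z$ and depth $k$, whose edges have $\operatorname{dist}\le1/2$. Place further robots on its vertices, at least $r$ on each. These robots can be gathered at $z$ in one phase of duration $k/2$, and this motion can be reversed.

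*Proof.* Every robot moves toward the root, traversing each edge along a shortest path in time $1/2$. When the robots from one vertex have covered a fraction $\lambda$ of an edge, those from its parent have covered the same fraction of the next edge, or are at $z$. The two groups are therefore at most $(1-\lambda)/2+\lambda/2=1/2$ apart. Each follower takes $r$ robots of the parent vertex as its parents. Those of the root vertex take the robots that light $z$. ∎

We call these motions *rolling up* and *unrolling*. Robots beyond the first $r$ on a vertex are *riders*. Such motions on disjoint sets of robots can share a phase.

### E. Covers of Planar Domains

We use the following result of Jørgensen and Lang [12, Theorem 2], which builds on [13]. It holds for every geodesic space with a continuous injection into the plane, and hence for $(\Omega,\operatorname{dist})$.

**Lemma 2 ([12]).** There is an absolute constant $C_1$ such that, for every $\sigma>0$, the space $(\Omega,\operatorname{dist})$ has a cover by sets of diameter at most $C_1\sigma$ in which every closed ball of radius $\sigma$ meets at most three members.

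## IV. Freeing Robots from a Robust Formation

Flattening a vertical slab of the formation lengthens no link and makes many robots redundant. We use these robots to turn the slab into an extensible joint. Extending the joints lets us flatten further slabs, so the number of joints grows geometrically. All motions in this section stay within $O(bh)$ of the initial positions, so they avoid the obstacles by Assumption 3.

### A. Extraction along a Line

**Lemma 3.** Let a formation realize a topology. Consider disjoint sets of robots, each of size at least $50brh$. Suppose that each set lies on a vertical segment of length $2h$ in $\Omega$, and that all children of its robots lie on the line through that segment. Then all but at most $27rh$ robots of each set can be selected so that:

1. the unselected robots of the formation are safe on their own;
2. the selected robots of each set can be gathered safely at one point of its segment, called its *depot*, which the unselected robots light.

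Only selected robots move. This takes time $O(h)$ and $O(1+\log_bh)$ phases.

*Proof.* Order the robots so that parents precede children. Divide each segment into at most $9h$ pieces of length at most $1/4$. Among the set's robots in each piece, keep the $r$ earliest, the $r$ highest and the $r$ lowest. Select the others.

We show by induction along the order that every unselected follower $v$ becomes active. This is clear if no parent of $v$ is selected. Otherwise let $u$ be a selected parent. By symmetry, assume that $v$ is not below $u$.

The $r$ earliest robots in the piece of $u$ precede $u$, so they are active. They activate all kept robots of that piece. The $r$ highest of these lie above $u$ by between $0$ and $1/4$. Since $v$ lies above $u$ by less than $1$ on the same line, they are all within range of $v$. This proves the first claim.

Now let $I_0$ be one of the segments. Divide $I_t$ into $b$ equal parts, and let $I_{t+1}$ be a part with the most selected robots. Stop at the first $I_m$ of length at most $1/2$. Then $|I_t|>1/(2b)$ for all $t$, and $I_t$ contains at least $8br|I_t|$ selected robots.

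Let $z$ be the position of a selected robot in $I_m$. All selected robots in $I_m$ move straight to $z$. Each stays within $3/4$ of the kept robots of its own piece.

Suppose the selected robots of $I_t$ are at $z$. A chain through $z$ covering $I_{t-1}$ needs at most $2b|I_t|+3\le8b|I_t|$ stations, so they can unroll one. The other selected robots of $I_{t-1}$ step onto their nearest stations, and the chain is rolled up. After $m=O(1+\log_bh)$ repetitions, all selected robots are at $z$. The durations sum to $O(h)$. ∎

### B. Cutting a Slab

If $1/\varepsilon>n$, we first contract $\mathbf p$ about one robot by the factor $1-1/n$. By connectivity, this moves each robot by less than $1$. It preserves thickness and connectivity. We may therefore assume that the margin is $1/N$.

Fix a topology $\Gamma$ with arcs of length at most $1-1/N$. Order the robots with leaders first and parents before children. Let $v_1$ be the first follower, and let $A$ be its $r$ parents, which are leaders. Write $(x_i,y_i)$ for the position of robot $i$ at this point, which we call its initial position.

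Let $K=8h$. *Slab* $j\in\mathbb Z$ consists of the robots with $jK\le x_i<(j+1)K$. It lies between two vertical *walls* with movable abscissas $X_j\le X_{j+1}$, where initially $X_j=jK$. Its *width* is $X_{j+1}-X_j$. The slab is *intact* if each of its robots is at
$$\Big(X_j+\frac{x_i-jK}{K}(X_{j+1}-X_j),\ y_i\Big).$$

The following notions refer to initial positions.

- A robot of slab $j$ is *central* if $x_i-jK\in[2h,6h]$.
- The *hubs* of a slab are a maximal set of central robots whose ordinates differ pairwise by more than $2h$.
- For a hub $c$, let $D(c)$ be the set of robots within distance $h$ of $c$. These sets are disjoint. The *span* of $c$ is $[y_c-4h,y_c+4h]$.
- A robot is *inner* if it is central or belongs to some $D(c)$.
- A *zone* consists of the robots of a slab whose ordinates lie in one connected component of the union of its spans. The *head* of a zone is its first follower, if it has one.

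An inner robot is at distance at least $h$ from both walls. By the maximality of the hubs, we obtain:

**(P)** If $u$ is inner, then $[y_u-2h,y_u+2h]$ lies in a span of its slab. In particular, $u$ and all its initial neighbors lie in one zone.

An inner parent of a head lies in the head's zone and precedes it, so it is a leader. We call the heads and their inner parents *protected*. Each $D(c)$ contains at most $r+1$ protected robots.

**Definition 3 (cut slab).** Slab $j$ is *cut* if some unprotected robots of each $D(c)$ have been *drafted*, and its robots are placed as follows.

1. Each undrafted robot is at its initial height. It is on the left wall if $x_i-jK<4h$, and on the right wall otherwise. As an exception, the inner parents of a head are on the head's wall.
2. The drafted robots of $c$ form its *frame*. This consists of a chain covering the span of $c$ on each wall, and a horizontal *bridge* of $\lceil2bK\rceil+1$ equally spaced stations from wall to wall, at a height in the span.
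3. For each head, one frame whose span contains the head's ordinate also has a station at the head's position.
4. The remaining drafted robots of $c$ form its *reserve*. They stand at the left end of the bridge, which is its depot.

A frame has at most $40bh$ stations. When the width is at most $bK$, the frames of a zone form one web.

Let $M$ be the least power of $b$ greater than $N$, and let $\beta=M/(M-1)$. Then $\beta(1-1/N)<1$.

**Lemma 4.** Suppose every slab is either intact with width at most $\beta K$, or cut with width at most $bK$. Then the formation without its reserves realizes a topology that does not depend on the widths. In it, every child of an undrafted robot $u$ is at the position of an undrafted $\Gamma$-child of $u$. Moreover, $v_1$ and $A$ are undrafted, and $A$ lights the position of $v_1$.

*Proof.* Call a follower *regular* if it is a head or lies in no zone of a cut slab. Regular followers are undrafted. Let $u\to v$ be an arc of $\Gamma$ with $v$ regular.

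If $u$ is an inner robot of a cut slab, then (P) shows that $v$ is the head of its zone. Hence $u$ is protected and stands on the wall of $v$. In particular, $u$ is never drafted.

The vertical extent of the arc is unchanged. Its horizontal extent is multiplied by at most $\beta$, as the following cases show.

- If both ends are in one intact slab, this is immediate.
- If both are in one cut slab, they are on the same wall. We have just seen this for inner $u$. A non-inner $u$ starts more than $2h$ from the slab's midline, so $v$ starts on the same side of it.
- If they are in adjacent slabs, neither is inner. Each starts within $1$ of the common wall, and its distance to that wall is multiplied by a factor in $[0,\beta]$.

So every arc into a regular follower is still a link.

Now proceed along the order. A regular follower is activated by its $\Gamma$-parents. If it is the head of a zone in a cut slab, these parents also activate the station at its position. That station activates all frames of the zone. These in turn activate every undrafted robot of the zone, since each is within $1/4$ of a station. A zone without a head consists of leaders and needs no activation.

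The parent choices just described give the required topology. The last claim holds because $v_1$ is regular. ∎

The reserves stand at active stations, so the whole formation is safe as well.

An intact slab of width zero can now be cut. Apply Lemma 3, in the formation without reserves, to the unprotected robots of each $D(c)$. By (P) and Lemma 4, their children lie on the same line. Draft the selected robots and unroll each frame from its depot. This takes time $O(bh)$ and $O(1+\log_bh)$ phases. Each new reserve has at least
$$C_0brh-(r+1)-27rh-40brh\ \ge\ (C_0-60)brh$$
robots. Several slabs of width zero can be cut simultaneously.

### C. Cutting Every Slab

**Proposition 1.** Under Assumptions 1–3, there is a safe motion from $\mathbf p$ with duration $O(bh(1+\log_bN))$, excursion $O(bh)$ and $O((1+\log_bN)(1+\log_bh))$ phases, after which the following hold.

1. Each hub has a frame, which is a web of $O(bh)$ stations within $O(h)$ of its depot and includes a station there.
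2. Each hub has a reserve of at least $(C_0-60)brh$ robots at its depot. The formation is safe without the reserves.
3. Every robot is within $1/4$ of a frame and within $O(h)$ of its initial position.
4. The leaders in $A$ belong to no frame or reserve, and they light the position $w$ of $v_1$.

*Proof.* We work in rounds. Each round moves the walls linearly to new positions, cuts the slabs that have reached width zero, and returns the walls to $X_j=jK$.

In the first round, the slabs with $j\equiv0\pmod M$ get width zero and all others get width $\beta K$. The walls with $j\equiv0\pmod M$ stay fixed.

The later rounds are indexed by $\mu=M/b,\,M/b^2,\dots,1$. Before round $\mu$, the cut slabs are those with $b\mu\mid j$. Give these slabs width $bK$, give the other slabs with $\mu\mid j$ width zero, and leave the rest at width $K$. The total width of each period of $b\mu$ slabs is unchanged, so the walls with $b\mu\mid j$ can stay fixed.

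In every round each wall moves by at most $bK$, and so does each robot while the walls move. By Lemma 4, each wall motion is one safe phase. After $O(1+\log_bN)$ rounds, every slab is cut.

It remains to treat robots that are not near a frame. Call an undrafted robot on wall $j$ *exposed* if its ordinate lies in no span of slab $j-1$ or slab $j$. Let $c$ be exposed, and define $D(c)$ as before. By (P), $D(c)$ contains no inner robot. Its robots are therefore undrafted, started within $2h$ of wall $j$, and now stand on that wall. Their $\Gamma$-children started within $3h$ of wall $j$, so the undrafted ones also stand on it.

On each wall, choose as additional hubs a maximal set of exposed robots whose ordinates differ pairwise by more than $2h$. The sets $D(c)\setminus(A\cup\{v_1\})$ are disjoint, and by Lemma 4 they satisfy the hypotheses of Lemma 3. Apply that lemma. From each new depot, unroll a chain along the wall covering $[y_c-4h,y_c+4h]$. This chain is the frame of $c$, and the other selected robots are its reserve. Every exposed robot is now within $1/4$ of a station. ∎

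## V. Robust Navigation among Obstacles

Let $k=b+\lceil d/h\rceil$ and $\Lambda=kh$, so that $d+bh\le\Lambda=O(d+bh)$. We first regroup the team at scale $\Lambda$.

### A. Camps

**Definition 4 (camp).** A *camp* is a formation in which the robots are partitioned into *crews*, each with a *center* in $\Omega$. The centers form a rooted tree, and adjacent centers are at $\operatorname{dist}=O(\Lambda)$. The root crew includes $r$ designated leaders. Every other crew forms a chain along a shortest path from its center to its parent's center. All robots not in a chain stand at their crew's center.

A camp is safe, because its chains form a web lit by the designated leaders.

**Lemma 5.** From the formation in Proposition 1, a camp with designated leaders $A$ can be reached safely in time $O(\Lambda)$ and $O(1)$ phases. Each robot's center is at $\operatorname{dist}=O(\Lambda)$ from its initial position. Either there is one crew, or every crew has at least $C_0r\Lambda$ robots.

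*Proof.* Assign the members of frames and reserves to their own hubs. Assign every other robot to a hub whose frame is within $1/4$ of it. Each robot started within $O(h)$ of its hub's depot. Since $\mathcal G(\mathbf p)$ is connected, the depots can be joined into a tree with straight edges of length $O(h)$. Add $w$ as the root, attached to the hub of $v_1$.

Each hub unrolls a chain from its reserve along the edge to its parent. We call this chain a *tie*. The frames and ties now form one web, which $A$ lights at $w$. The robots of $A$ move straight to $w$. Every other robot that is not yet on a station steps onto one belonging to its hub.

Choose as centers a maximal set of tree vertices that contains $w$ and has pairwise tree distances greater than $2k$. Assign each vertex to a nearest center, using a fixed order of the centers to choose among equally near ones. The resulting *districts* are subtrees of radius at most $2k$. Each contains all vertices within tree distance $k$ of its center. If there are at least two districts, each therefore has at least $k$ hubs.

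Along each edge inside a district, the lower hub unrolls a second tie. These second ties are rolled up into the district's center, with all reserves riding. The first web stays in place meanwhile and lights every center.

The districts themselves form a tree. Each non-root district now has enough robots at its center to unroll a chain to its parent's center, and it does so. These chains, together with $A$, light every center without help from the first web. Each district can therefore roll up its frames and first ties, with their riders, into its center.

The crews are the robots of the districts, with $A$ placed in the root crew. With two or more districts, each crew has at least $k(C_0-60)brh\ge C_0r\Lambda$ robots. Every web rolled or unrolled here has radius $O(\Lambda)$. ∎

### B. Joining Two Formations

**Theorem 1.** Let $r\ge1$, and let $\mathbf p$ and $\mathbf q$ satisfy Assumptions 1–3. There is a safe motion from $\mathbf p$ to $\mathbf q$ with

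- duration $O\big(d+bh(1+\log_bN)\big)$,
- excursion $O(d+bh)$,
- $O\big((1+\log_bN)(1+\log_bh)\big)$ switches.

In particular, for $b=2$ and bounded $h$, it has duration $O(d+\log n)$ and $O(\log n)$ switches.

*Proof.* Apply Proposition 1 and Lemma 5 to both formations. Denote the crews obtained from $\mathbf p$ by $V_a$, with centers $z_a$ and designated leaders $A$. Denote those from $\mathbf q$ by $V'_c$, with centers $z'_c$ and designated leaders $B$. Safe motions are reversible. It therefore suffices to move from the first camp to the second in time $O(\Lambda)$ and $O(1)$ phases.

There is a $\sigma=O(\Lambda)$ such that $\operatorname{dist}(z_a,z'_c)\le\sigma$ whenever $V_a$ meets $V'_c$. If $n<C_0r\Lambda$, each camp has a single crew, and the team travels as one point. So assume that every crew has at least $C_0r\Lambda$ robots.

*Meeting points.* Take the cover from Lemma 2 and fix one point in each member. For each $c$, choose a member containing $z'_c$, and let $m_c$ be its fixed point. The *meeting point* of a robot in $V'_c$ is $m_c$. The robots of one crew $V_a$ have at most three meeting points, all at $\operatorname{dist}=O(\Lambda)$ from $z_a$.

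*Staff.* Form the bipartite multigraph whose vertices are the crews of both camps and whose edges are the robots. An Euler tour argument orients it so that every vertex has outdegree at least half its degree, rounded down. Give each crew its outgoing robots, and discard those in $A\cup B$.

Each crew then has a *staff* of $\lfloor C_0r\Lambda/7\rfloor$ of its own members, and all staffs are disjoint. Moreover, the staff of $V_a$ can be chosen to have a single meeting point, by taking the most common of the three. For large $C_0$, a staff suffices for seven chains of the lengths used below.

*Step 1.* The staff of each $V_a$ takes over its crew's chain. A chain is handed over by unrolling a parallel one and rolling up the old one. If the two sets of robots overlap, this is done twice, through a third set.

*Step 2.* The staff of $V_a$ unrolls chains from $z_a$ to its crew's meeting points. It then makes a *delivery*: it unrolls a second copy of these chains with riders at the ends, leaves the riders there, and rolls the copy back. In this way every member of $V_a$ outside its staff and outside $A$ reaches its meeting point.

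*Step 3.* The staff of $V'_c$ is now at $m_c$. It unrolls an *access chain* from $m_c$ to $z'_c$, continued by the chain from $z'_c$ to its parent's center. The other members of $V'_c$ present at $m_c$ ride to $z'_c$. The chains of the second camp are now in place.

*Step 4.* If $A\cap B=\emptyset$, all of $B$ has reached the second root. Otherwise the two roots are within $\sigma$ of each other. Staff at the first root then unroll a chain to the second root, with $A$ riding at its far end.

Consecutive stations stay adjacent, as in Lemma 1. So $A$ activates this chain from the far end, and the station remaining at the first root activates everything else. Once $B$ is complete, it takes over as the source, and the chain is rolled back with $A\setminus B$ riding. In both cases, a further delivery brings $A\setminus B$ to their meeting points.

*Step 5.* The access chains and the chains of the second camp are now activated by $B$ alone. The staff of each $V_a$ rolls up all its chains, with its remaining members, into its common meeting point. That point is the end of an access chain, so it is lit.

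Each access chain is then rolled up into its center $z'_c$, carrying the members of $V'_c$ waiting at $m_c$. Finally, the remaining chains are handed over, as in Step 1, to the robots that form them in the second camp.

Each step takes time $O(\Lambda)$ and $O(1)$ phases. Adding the bounds of Proposition 1 proves the theorem. ∎

## VI. Lower Bounds

### A. Taut Lattices

Here $\Omega=\mathbb R^2$, $r\ge2$ is fixed, and constants may depend on $r$. Let $W$ be large, $\tau=1-1/W$, and $Q=\{0,\dots,W-1\}^2$. Place *site* $x\in Q$ at $\tau(x_1e_1+x_2e_2)$. The unit vectors $e_1,e_2$ form an angle of $120^\circ$ if $r=3$, and of $90^\circ$ otherwise. A *bond* is a pair of sites at distance $\tau$. All other pairs are at least $\sqrt2\tau$ apart.

The formation $\mathbf p$ is defined as follows.

- For $r\in\{2,3\}$, the origin holds $r+1$ leaders. Every other site with $x_1x_2=0$ holds $r$ followers, and each remaining site holds one follower.
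- For $r\ge4$, each interior site with $x_1+x_2$ even holds one follower. Each site with $x_1+x_2\equiv x_1-x_2\equiv1\pmod4$ holds $r-3$ leaders. Each remaining site holds one leader.

In the first case, each site off the two axes has $r$ bonds to sites with smaller $x_1+x_2$. In the second, each follower has exactly $r$ neighbors, all leaders. So $\mathbf p$ is connected and safe with margin $1/W$, and $n=\Theta(W^2)$. It has at most $rf+O(W)$ links between different sites. Only $O(W)$ links within a site involve a follower.

To obtain $\mathbf q$, swap the followers at $x$ and $x+(2,0)$ whenever both sites are interior, $x_1\equiv2\pmod4$, and $x_2$ is even. Then $d<2$.

Each robot keeps the label of its initial site. In any formation, let $\lambda_\kappa$ be the largest distance between robots from opposite ends of bond $\kappa$, and set
$$E=\sum_\kappa(\lambda_\kappa-1)_+.$$
A topology *releases* $\kappa$ if some such pair of robots is not joined by an arc. A realized topology releases every bond with $\lambda_\kappa\ge1$. At $\mathbf p$ we have $E=0$. At $\mathbf q$, at least a constant times $W^2$ bonds have $\lambda_\kappa=3\tau$.

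The next lemma says that releasing a bond requires compression somewhere, and that compression must be paid for by stretching or by motion of the boundary. Its middle step is a discrete form of the maximal-function argument for Lipschitz truncation [14], [15].

**Lemma 6.** Let $\rho\ge1$, and let a formation $\mathbf P$ satisfy $\|P_i-p_i\|\le\rho$ for all $i$. Every topology realized by $\mathbf P$ releases at most $C(E+W\rho)$ bonds, where $C$ depends only on $r$.

*Proof.* Let $\delta_i=P_i-p_i$. For a site $x$, let $g(x)$ be the largest $\|\delta_i-\delta_j\|$ over pairs of robots from opposite ends of a bond at $x$. Let $\eta\in(0,1/2]$ be a small constant, fixed below.

*Total strain.* We first show that
$$\sum_x(g(x)-\eta)_+=O\big((E+W\rho)/\eta\big).\tag{1}$$

Choose one robot from each site. For a bond $\kappa$ with unit direction $e$ and chosen robots $i,j$, put
$$\xi=(P_j-P_i)/\tau,\qquad \gamma=(\|\xi\|-1)_+,\qquad \psi=1-\xi\cdot e+2\gamma .$$
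Let $\xi'$ be the point of the unit disk nearest to $\xi$. Then $\|\xi'-e\|^2\le2(1-\xi'\cdot e)$, which gives $\psi\ge\|\xi'-e\|^2/2+\gamma\ge0$. Hence
$$\|\delta_j-\delta_i\|\le\|\xi-e\|\le\eta+\frac{\|\xi'-e\|^2}{4\eta}+\gamma\le\eta+\frac{\psi}{2\eta}.$$

The terms $1-\xi\cdot e=-(\delta_j-\delta_i)\cdot e/\tau$ telescope along each of the $O(W)$ lattice lines, to at most $4\rho$ per line. Also, $\gamma\le2(\lambda_\kappa-1)_++2/W$. Thus $\sum_\kappa\psi=O(E+W\rho)$.

The bonds split into at most six matchings. For each matching, choose the robots so that $\|\delta_i-\delta_j\|$ is maximal on each of its bonds. Summing the resulting estimates gives (1).

*Few new links.* Let $Q_t(x)=\{y\in Q:\|y-x\|_\infty<2^t\}$. Let $g^*(x)$ be the largest average of $g$ over $Q_t(x)$, for $t\ge0$. Call $x$ *bad* if $g^*(x)>2\eta$, and *good* otherwise. At a bad site, some average of $(g-\eta)_+$ exceeds $\eta$. By the Vitali covering lemma and (1), there are $O((E+W\rho)/\eta^2)$ bad sites.

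Choose one robot per site and write $\delta(x)$ for its displacement. Join each pair $y,y'\in Q_t(x)$ by a path along a row and then a column. Averaging over these paths shows that the mean of $\|\delta(y)-\delta(y')\|$ is $O(2^tg^*(x))$. Comparing the means of $\delta$ over successive sets $Q_t(x)$, we find that $\delta(x)$ is within $O(2^tg^*(x))$ of its mean over $Q_t(x)$.

For $y\ne x$, take the least $t$ with $y\in Q_t(x)$. Then $Q_t(y)$ is a subset of $Q_{t+1}(x)$ of comparable size, and so
$$\|\delta(x)-\delta(y)\|=O\big(\|x-y\|\,(g^*(x)+g^*(y))\big).$$
Displacements within one site differ by at most $2g(x)\le2g^*(x)$. We can therefore fix $\eta$ so that robots $i,j$ from distinct good sites satisfy
$$\|P_i-P_j\|\ge0.9\,\|p_i-p_j\|.$$

Since $0.9\sqrt2\tau>1$, no new link joins two good sites. The same inequality shows that any one robot has neighbors from only $O(1)$ good sites. Hence only $O(E+W\rho)$ followers have a link that they did not have in $\mathbf p$.

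*Counting arcs.* A realized topology has $rf$ arcs, on distinct pairs of robots. Of these, $O(E+W\rho)$ are new links and $O(W)$ lie within a site. It therefore uses all but $O(E+W\rho)$ of the original links between sites, of which there are at most $rf+O(W)$. ∎

**Theorem 2.** For every $r\ge2$ there is $c_r>0$ such that, for all large $W$, every safe motion from $\mathbf p$ to $\mathbf q$ satisfies the following.

1. Its duration is at least $c_r\log W$.
2. If it has $s$ switches, then $s\ge1$ and its excursion is at least $c_rW^{1/s}$.

*Proof.* The function $E(t)$ is Lipschitz. Only bonds with $\lambda_\kappa\ge1$ contribute to its derivative, each by at most $2$, and these bonds are released. Lemma 6 with $\rho=1+t$ gives
$$\dot E\le2C\big(E+W(1+t)\big)$$
almost everywhere. So $Y=E+W(1+t)$ satisfies $\dot Y\le(2C+1)Y$ and $Y(0)=W$. At the end of the motion, $Y$ is at least a constant times $W^2$. Grönwall's inequality proves the first claim.

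For the second, let $\rho$ be the excursion, which exceeds $1$. Let $R_j$ be the number of bonds released in phase $j=0,\dots,s$. Lemma 6 at $\mathbf p$ gives $R_0\le CW$.

At the end of phase $j$, only its released bonds contribute to $E$, each by at most $2\rho$. The next topology is also realized at that instant, so
$$R_{j+1}\le C(2\rho R_j+W\rho).$$
Therefore
$$R_s+W\le\big((2C+1)\rho\big)^s(C+1)W.$$
The last topology is realized at $\mathbf q$, so $R_s$ is at least a constant times $W^2$. The claim follows. ∎

**Corollary 1.** For these formations and large $W$, the optimal duration is $\Theta(\log n)$. There is a constant $C'$ such that, for every $s\ge C'$, the least excursion achievable with at most $s$ switches lies between
$$c_rW^{1/s}\quad\text{and}\quad C'W^{C'/s}.$$
In particular, when the excursion is limited to a sufficiently large constant, the least number of switches is $\Theta(\log n)$.

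*Proof.* The lower bounds are Theorem 2. For $h$ between a large constant and $W/2$, every disk of radius $h$ around a robot contains at least a constant times $rh^2$ robots. So Assumption 2 holds with $h$ a constant multiple of $b$, for all $b\le\sqrt W+1$.

Theorem 1 then gives excursion $O(b^2)$, duration $O(b^2(1+\log_bW))$ and $O(1+\log_bW)$ switches. Take $b=2$ for the first and last claims. For the second, take $b=\lceil W^{1/j}\rceil$, where the integer $j\ge2$ is a small enough constant multiple of $s$, rounded down. ∎

**Remark 1.** Translating $\mathbf q$ does not affect the proof of the time bound. Hence $d+\log n$ is the correct worst-case order for every $d\ge2$, at a constant thickness scale. The switch bound does not use the speed limit. It applies to any dynamics with continuous trajectories, including the double integrators of [1].

### B. Thin Formations

**Proposition 2.** Fix $r\ge1$ and a clearance $\gamma\ge1$. For arbitrarily large $n$, there are two connected, safe formations with $r$ leaders, both at distance $\gamma$ from a single circular obstacle, with these properties.

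1. Every disk of radius $h\in[1,n/(2r)]$ around a robot contains at least $rh$ robots.
2. The distance between the formations is $d=O(\gamma+r)$.
3. Every safe motion between them takes time at least $n/(4r)$.

*Proof.* Let the obstacle be an open disk of large radius $\alpha$. A link subtends an angle less than $\theta=2\arcsin(1/(2\alpha))$ at its center. Divide the plane into $m=\lfloor2\pi/\theta\rfloor$ equal sectors, so that links join only equal or neighboring sectors. Note that $2\pi\alpha-O(1)\le m\le2\pi\alpha$.

Place $k=m-3r-1$ groups of $r$ robots on the circle of radius $\alpha+\gamma$, at consecutive arc distance $1$. The first group consists of the leaders. This is $\mathbf p$, and it leaves a gap of length $O(\gamma+r)$. To obtain $\mathbf q$, slide the last $\lfloor k/2\rfloor$ groups forward until the last is at arc distance $1$ from the first. The first two properties are immediate.

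We claim that no safe formation of these $n=rk$ robots has a cycle of links winding around the obstacle. Such a cycle would occupy every sector. Order the robots by activation, leaders first, and compare sectors by their earliest robots.

Each local minimum of this cyclic sequence contains a leader. So there are at most $r$ local minima, and hence at most $r$ local maxima. At least $m-2r$ sectors therefore contain no leader and have exactly one earlier neighboring sector. That neighbor contains all $r$ parents of the sector's earliest robot. A sector can serve as this neighbor twice only if it is a local minimum. Thus $n\ge r(m-3r)$, a contradiction.

Fix a robot $i$ of the second group and a robot $j$ of the last. In a safe formation they lie in the same component, since the component of any follower contains all $r$ leaders. Let $\Theta$ be the total signed angle along a path of links from $i$ to $j$. By the claim, it does not depend on the path.

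Links persist for a short time, so along a safe motion $\Theta$ is continuous and changes at rate at most $2/\alpha$. It equals $(k-2)/(\alpha+\gamma)$ at $\mathbf p$ and $-2/(\alpha+\gamma)$ at $\mathbf q$. For large $\alpha$, these values differ by at least $\pi$. The duration is therefore at least $\pi\alpha/2\ge k/4$. ∎

So Theorem 1 becomes false if the factor $C_0b$ in Assumption 2 is replaced by $1$.

## VII. Conclusion

For connected planar formations of point robots that are thick and clear of obstacles at a constant scale, maintaining strong $r$-robustness costs a constant factor in travel time plus a logarithmic delay. For $r\ge2$, the delay is unavoidable in the worst case. On taut lattices, a bounded number of topology switches requires polynomially more space than a logarithmic number, which gives a rigorous basis for the reconfigurable approach of [1].

The motion in Theorem 1 is centrally planned, ignores collisions between robots, and needs a very large constant $C_0$. We have not shown that a CBF-based feedback law attains its bounds. Removing these limitations, and treating thin formations in obstacle-free space, remain open.
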